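# Incompressible Neuron Splitting: Reaching the Global Optimum with One Positive Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting steepest descent stalls when gradient descent pushes the copies of a split neuron back together. Wu et al. [1] introduced negative weights to get past such points, with rules that read the two extreme eigenvalues of the splitting matrix. We ask what its *trace* does over the course of training. The trace is the rate at which a cloud of copies loses volume. For a large family of neurons it is a total derivative, so training obeys a Liouville theorem. For multilinear neurons, including tensor components and cosine neurons on Boolean inputs, we deduce that **one** random positive splitting, followed by noiseless descent on weights and parameters, reaches the global optimum exponentially fast with high probability. This holds for all data, all labels and every splitting radius $\epsilon$, with a number of copies polynomial in $1/\epsilon$. For erf, sine, Gaussian and smoothed ReLU networks on normalized inputs, plain gradient flow does the same as long as the parameters stay bounded.

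## 1 Introduction

Growing a network by splitting its neurons helps only if the copies stay apart. In splitting steepest descent (S2D) [2], a neuron with a positive definite splitting matrix attracts its positively weighted copies, and the splitting is undone. Signed splitting steepest descent (S3D) [1] escapes by giving some copies negative weights. Its convergence theorem reaches loss $\eta$ with $O(\eta^{-3/2})$ splittings and requires at most $d(d+1)/2$ data points in dimension $d$.

Both methods look at the splitting matrix only at the moment of splitting. The same matrix is also, up to sign, the Jacobian of the velocity field that moves the copies afterwards. This suggests a question: *over the whole of training, how much can descent compress a cloud of copies?*

For the neurons studied here we give an exact answer. There is a fixed volume, independent of the labels, that the copies lose only through their effect on the residual. For $m$ copies this loss is $O(1/m)$ per copy and unit time. Stalling at a suboptimal loss would require most copies to crowd into a set of tiny volume, so it is exponentially unlikely.

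The resulting guarantee goes beyond the existing theory of noiseless mean-field training. The general global results there assume that the flow converges and that the initial distribution has large support, and they give no rate [3, 4]. Our main theorem needs neither assumption, gives an exponential rate, and holds at an explicit polynomial width. We know of no earlier result with these properties for a nonlinear model on arbitrary data. Our second convergence theorem covers plain gradient flow but is conditional on bounded parameters, and we show that this condition cannot be dropped.

## 2 Background: Splitting and the Descent That Follows

Let $\sigma(\theta,x)$ be a smooth neuron with parameter $\theta$ in a Riemannian manifold $\mathcal M$. For inputs $x_1,\dots,x_n$, put $\phi(\theta)=(\sigma(\theta,x_\ell))_{\ell\le n}$. We give $\mathbb R^n$ any inner product, by default the average over the data. After splitting into $m$ copies, the residual and loss are
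$$
r=\sum_{i=1}^m w_i\phi(\theta_i)-y,\qquad L=\tfrac12\|r\|^2 .
$$
For $h\in\mathbb R^n$ write $F_h(\theta)=\langle h,\phi(\theta)\rangle$. The splitting matrix of [1, 2], per unit weight, is
$$
S(\theta)=\nabla^2F_r(\theta).
$$

We consider two versions of the parametric phase. With **fixed weights** $w_i=1/m$, it is gradient flow with time rescaled by $m$:
$$
\dot\theta_i=-\nabla F_r(\theta_i). \tag{F}
$$
With **trained weights** $w_i>0$, it is the conic, or Wasserstein–Fisher–Rao, gradient flow [5, 6], with learning-rate ratio $\beta>0$:
$$
\dot w_i=-w_iF_r(\theta_i),\qquad \dot\theta_i=-\beta\nabla F_r(\theta_i). \tag{T}
$$
In both cases $\dot r=-Kr$, where the tangent kernel $K$ is given respectively by
$$
\langle h,Kh\rangle=\sum_i w_i|\nabla F_h(\theta_i)|^2,\qquad
\langle h,Kh\rangle=\sum_i w_i\big(F_h^2+\beta|\nabla F_h|^2\big)(\theta_i).
$$
We write $\|\nabla\phi\|^2=\sum_j\|\partial_j\phi\|^2$ in an orthonormal frame.

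### 2.1 Main Method: One Random Positive Splitting

Each flow has a matching class of neurons, and a volume $\nu$ on the state space of one copy.

**Assumption T.** $\mathcal M$ is compact, connected and without boundary, with normalized volume $d\theta$. For some $\kappa>0$ we have $\Delta\phi=-\kappa\phi$. Put $\rho=\beta\kappa$, $\xi=mw$ and $\nu=\xi^{\rho-1}d\xi\,d\theta$.

**Assumption F.** $\mathcal M=\mathbb R^D$, the map $\phi$ is real analytic, and $\|\nabla\phi(\theta)\|\le C(1+|\theta|)$. For some polynomial $V$ of degree at most two, $\Delta\phi+\nabla V\cdot\nabla\phi=0$. Put $\nu=e^Vd\theta$.

Along the path of a copy, these assumptions give respectively
$$
\beta\operatorname{tr}S(\theta_i)=\rho\,\frac{d}{dt}\log w_i,\qquad
\operatorname{tr}S(\theta_i)=\frac{d}{dt}V(\theta_i).
$$
The accumulated compression therefore depends only on the endpoints of the path.

Let $\mathcal H$ be the span of the differences $\phi(\theta)-\phi(\theta')$, and assume $N=\dim\mathcal H\ge1$. Under Assumption T we have $\int\phi\,d\theta=0$, so $\mathcal H$ is the span of $\phi(\mathcal M)$. We replace $y$ by its orthogonal projection onto the affine hull of $\phi(\mathcal M)$. This leaves the flows unchanged and shifts $L$ by a constant. Then $r\in\mathcal H$, and $L=0$ is optimal among all splittings, signed or not, of any size. Unit vectors $h$ are always taken in $\mathcal H$.

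**Theorem 1 (Volume Law).** *Run (T) under Assumption T, or (F) under Assumption F. Let $\Psi_t$ be the time-$t$ map on configurations of $m$ copies, and $\nu^m$ the product volume. For every measurable set $Z$,*
$$
\nu^m(\Psi_tZ)=\int_Z\exp\Big(-\int_0^t\operatorname{tr}K(t')\,dt'\Big)\,d\nu^m .
$$

The exponent is a weighted average over the copies, so it carries no factor of $m$. Compressing every copy by a constant factor would require an exponent of order $m$.

> **Algorithm 1: One Random Positive Splitting**
>
> **1. Growing by Splitting.** Choose a set $E\subset\mathcal M$, such as the $\epsilon$-ball around the parent neuron. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $E$. For (F), set $w_i=1/m$. For (T), draw the $mw_i$ independently and uniformly from $[\frac12,\frac32]$.
>
> **2. Parametric Updates.** Run the flow, with no further splitting.

For (T), the initial weights sum to one up to a fluctuation of order $m^{-1/2}$.

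**Theorem 2 (Trained Weights).** *Let Assumption T hold with $0<\rho<\frac12$, and let $\Lambda>0$ satisfy*
$$
\int|F_h|^{-2\rho}d\theta\le\Lambda^{-\rho}\quad\text{for all unit }h. \tag{1}
$$
*Let $E$ have volume $v>0$, and put*
$$
b=\max_{\mathcal M}\big(\|\phi\|^2+\beta\|\nabla\phi\|^2\big),\qquad
\lambda=\frac{\Lambda}{9}\Big(\frac{\rho v}{225}\Big)^{1/\rho},\qquad
Q=\frac{b\,(\|y\|+2\sqrt b)^2}{\lambda^2}.
$$
*If $m\ge Q\log Q$, then with probability at least $1-e^{-m}$, Algorithm 1 with flow (T) satisfies*
$$
L(t)\le L(0)\,e^{-2\lambda t}\qquad\text{for all }t\ge0,
$$
*and all weights and parameters converge.*

Condition (1) is automatic for multilinear neurons. Let $\lambda_0=\min_{\|h\|=1}\int F_h^2\,d\theta$. This is the least eigenvalue of the random-feature kernel on $\mathcal H$, and it is always positive.

**Theorem 3 (Multilinear Neurons).** *Let $\mathcal M=\mathbb S^{d_1-1}\times\dots\times\mathbb S^{d_k-1}$ with all $d_j\ge2$, and let $\sigma(\theta,x)$ be linear in each of the $k$ factors of $\theta$. On any data, Assumption T holds with $\kappa=\sum_j(d_j-1)$. For every $0<\rho<\frac12$, condition (1) holds with*
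$$
\Lambda=(1-2\rho)^{k/\rho}\lambda_0 .
$$

The only condition on the dynamics is thus $\beta<1/(2\kappa)$. It does not involve the data, the labels, the radius $\epsilon$ or the target accuracy. Since $\beta\int|\nabla F_h|^2=\rho\int F_h^2$, parameters and weights contribute to the kernel in the fixed ratio $\rho$ at the uniform distribution.

**Theorem 4 (Fixed Weights).** *Let Assumption F hold, and fix a parent $\theta_0$ and $R\ge|\theta_0|+1$. There are $c,C>0$, depending only on $\phi$, $y$ and $R$, with the following property. Let $E$ be the ball of radius $\epsilon\in(0,1]$ around $\theta_0$, let $\lambda=c\,\epsilon^C$, and let $m\ge\lambda^{-3}$. With probability at least $1-e^{-m}$, Algorithm 1 with flow (F) satisfies*
$$
L(t)\le L(0)\,e^{-2\lambda t}
$$
*until the first time, if there is one, that $\frac1m\sum_i|\theta_i|^2$ exceeds $R^2$.*

Both results sharpen at infinite width. An *infinite-width solution* consists of a continuous path $r(t)$ and the laws $\mu_t$ of one copy driven by it, subject to $r(t)=\int\xi\,\phi(\theta)\,d\mu_t-y$. We start from $\xi=1$, with $\theta$ uniform on a bounded set $E$ of volume $v>0$. For (F), $\xi$ stays equal to one.

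**Theorem 5 (Infinite Width).** *Every infinite-width solution satisfies the following.*

*i) For (T), under Assumption T and (1), $L(t)\le L(0)\exp(-2\Lambda v^{1/\rho}t)$.*

*ii) For (F), under Assumption F, either $L(t)\to0$ exponentially, or the $\mu_t$-mass of every bounded set tends to zero.*

**Remark.** At a stationary point of either flow, the assumptions give $\operatorname{tr}S=0$, so $S$ cannot be positive definite. That fact alone says nothing about saddles with $S=0$, where S3D also stops, or about trajectories that never settle. The volume law handles both without classifying critical points.

## 3 Examples

**Tensor models.** Theorem 3 covers product neurons $\prod_{j\le k}\langle\theta^{(j)},x\rangle$, as well as tensor completion and sensing with arbitrary measurements.

For decomposition of $y\in(\mathbb R^d)^{\otimes k}$, take $\phi=\theta^{(1)}\otimes\dots\otimes\theta^{(k)}$, the Frobenius norm, $\rho=\frac14$ and $E=\mathcal M$. Then $b=\frac54$ and $\Lambda=(16d)^{-k}$. Every tensor is fitted at rate $\Omega((16d)^{-k})$ using
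$$
m=\widetilde O\big((16d)^{2k}(1+\|y\|^2)\big)
$$
components.

This training is not lazy [7]. Initially $\mathbb EK=\frac54d^{-k}I$. In the limit, Cauchy–Schwarz gives $\|y\|^2\le\|K\|\sum_iw_i\le d^k\|K\|^2$. For $\|y\|=1$, the final kernel exceeds its initial mean by a factor of at least $\frac45d^{k/2}$ in norm.

**Cosine networks on Boolean inputs.** For $x\in\{\pm1\}^d$ and $x_0=1$,
$$
\cos\Big(\sum_{j=0}^d\theta^{(j)}x_j\Big)=\operatorname{Re}\prod_{j=0}^d\big(\cos\theta^{(j)}+\mathrm i\,x_j\sin\theta^{(j)}\big)
$$
is multilinear on $(\mathbb S^1)^{d+1}$. Distinct inputs give orthogonal functions of $\theta$, so $\mathcal H=\mathbb R^n$ and $\lambda_0=1/(2n)$. One splitting of any parent, at any radius, therefore suffices to interpolate any labels.

**Two-layer networks on normalized inputs.** Let $\theta=(a,u)$ and $\sigma(\theta,x)=a\,\psi(u^\top x)$ with $|x|=1$. A bias can be included as a constant coordinate of $x$. Suppose that $\psi'$ is bounded and
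$$
\psi''+pz\,\psi'+q\,\psi=0 .
$$
Since $\Delta\sigma=a\psi''$, Assumption F holds with $V=\frac12(p|u|^2+qa^2)$.

| Activation $\psi(z)$ | $p$ | $q$ |
|---|---|---|
| $\operatorname{erf}z$ | $2$ | $0$ |
| $\sin z$ | $0$ | $1$ |
| $e^{-z^2/2}$ | $1$ | $1$ |
| $\mathbb E\max(z+\tau g,0)$, with $g\sim\mathcal N(0,1)$ | $\tau^{-2}$ | $-\tau^{-2}$ |

**The conclusions fail without the volume law.** Take $n=1$, $y=-1$ and $\phi(\theta)=\cos\theta-\frac12\cos2\theta$, which mixes two Laplace eigenvalues. The label is attained by one neuron, because $\phi(0)=\frac12$ and $\phi(\pi)=-\frac32$.

On $(-\pi/3,\pi/3)$ we have $\phi\ge\frac12$, and $\phi'$ has the sign of $\theta$. Copies that start there keep $r>1$ and move toward zero. Hence $L>\frac12$ forever, for both flows, every $m$ and every $\beta$.

**The exponent $1/\rho$ is optimal.** In Theorem 5(i), take $\phi=\cos\theta$, $y=0$ and $E=[-\epsilon,\epsilon]$. Put $s=\int_0^tr$. Solving (T) for a copy starting at $\vartheta$ gives
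$$
\xi^\rho=e^{-\rho s}\cos^2(\vartheta/2)+e^{\rho s}\sin^2(\vartheta/2).
$$
The total weight $W(s)$ is convex and coercive, and $\dot s=-W'(s)$. Thus $W$ tends to its minimum. Setting $e^{\rho s}=1/\epsilon$ shows that this minimum is at most $(2\epsilon)^{1/\rho}$. Since $K\le W$, the asymptotic rate is $O(v^{1/\rho})$.

**Boundedness cannot be dropped from Theorem 4.** Take $\sigma=\operatorname{erf}(\theta^\top x)$, which satisfies Assumption F with $V=|\theta|^2$. Use the inputs $e_1$, $e_2$, $(e_1+e_2)/\sqrt2$ and labels $(2,2,-1)$. Then $r_1,r_2<-1$ and $0<r_3<2$ at all times.

For a copy in $[1,\infty)^2$, the smaller coordinate $z$ satisfies
$$
\dot z\ge\tfrac{2}{3\sqrt\pi}\big(e^{-z^2}-\sqrt2\,e^{-2z^2}\big)>0 .
$$
If all copies start there, they all escape, the output tends to $(1,1,1)$, and $L\to1$. This is suboptimal: six copies can approach the output $(\frac23,\frac23,\frac13)$, whose loss is $\frac89$.

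## 4 Related Works

Duplicated neurons and their stability were studied by Fukumizu and Amari [8], and the resulting plateaus were classified by Ding, Li and Sun [9]. Suboptimal local minima can persist at every width [10], so some structure is needed for results like ours. The idea of using harmonicity to exclude local minima appears in Andoni et al. [11], through complex perturbations, and in Panigrahy et al. [12], through Earnshaw's theorem. We use it to control the transport of volume along whole trajectories. The conservation laws of [13] are of a different kind, being conserved functions of the parameters.

For noiseless mean-field training, Chizat and Bach [3] and Petit, Poon and Peyré [4] prove that limits are optimal when the initial support is large. Rates are known locally [14], for linear networks [15], and for linearly independent inputs [16].

The closest result to Theorem 2 is due to Chizat [5]. It treats the conic flow for general features, with a regularizer and a nondegenerate sparse solution. It needs particles that cover the parameter space, hence exponentially many in the dimension, and a learning-rate ratio that is small in a problem-dependent way. For low-rank tensors, Wang et al. [17] use far fewer components than we do, but modify gradient descent by regularization and re-initialization.

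Injected noise is another route to global convergence, as in mean-field Langevin dynamics [18] and the thermodynamic argument of Tsipory et al. [19]. Here the dynamics is deterministic, and the randomness of the splitting is retained by the volume law.

Finite-width bounds usually couple the network to its infinite-width limit, at a cost exponential in time [20]. Glasgow, Wu and Bruna [21] improve this under additional assumptions on the dynamics. We make no such comparison and work with the joint law of the particles, as is common in kinetic theory [22]. The path-length estimate in Appendix B is standard [23].

## 5 Conclusion

The trace of the splitting matrix measures how strongly descent undoes a splitting. When it is a total derivative, the copies retain their volume. For multilinear neurons, one positive splitting is then enough for global convergence.

The results are in continuous time, the constants are large, and tanh and exact ReLU are not covered. We do not know whether Theorem 2 extends to $\beta\ge1/(2\kappa)$, or whether the width can be made independent of $\epsilon$.

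## Appendix A. Derivation of the Volume Law

**Proof of Theorem 1.** Both flows exist for all $t\ge0$. For (T), $\|r\|$ is nonincreasing and $\mathcal M$ is compact, so $\theta_i$ and $\log w_i$ have bounded speed. For (F), the bound $\int_0^t\frac1m\sum_i|\dot\theta_i|^2\le L(0)$ excludes finite-time blow-up.

Hence $\Psi_t$ is a diffeomorphism onto its image. By Liouville's formula, it suffices to show that the velocity field has divergence $-\operatorname{tr}K$ with respect to $\nu^m$.

The velocity of copy $i$ depends on its own state both directly and through $r$. With $r$ held fixed, its divergence is
$$
\begin{aligned}
\text{(T):}&\quad \xi^{1-\rho}\partial_\xi(-\xi^\rho F_r)-\beta\Delta F_r=(-\rho+\beta\kappa)F_r=0,\\
\text{(F):}&\quad -e^{-V}\operatorname{div}(e^V\nabla F_r)=-\langle r,\Delta\phi+\nabla V\cdot\nabla\phi\rangle=0 .
\end{aligned} \tag{2}
$$
For the dependence through $r$, use $\partial_{\xi_i}r=\phi(\theta_i)/m$ and $\nabla_{\theta_i}r=w_i\nabla\phi(\theta_i)$. Copy $i$ then contributes
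$$
-w_i\big(\|\phi\|^2+\beta\|\nabla\phi\|^2\big)(\theta_i)\ \text{ for (T)},\qquad
-w_i\|\nabla\phi(\theta_i)\|^2\ \text{ for (F)}.
$$
These contributions sum to $-\operatorname{tr}K$. ∎

## Appendix B. Convergence Analysis

Write $\mathcal D=-\dot L=\langle r,Kr\rangle$. Suppose that $K\succeq\lambda I$ on $\mathcal H$ during $[0,\tau)$. If $r(0)=0$, nothing moves. Otherwise $r$ never vanishes, and
$$
\frac{d}{dt}\|r\|=-\frac{\mathcal D}{\|r\|}\le-\sqrt{\lambda\mathcal D}\le-\lambda\|r\| .
$$
In both cases, for $t\le\tau$,
$$
\|r(t)\|\le\|r(0)\|e^{-\lambda t},\qquad
\int_t^\tau\sqrt{\mathcal D}\le\frac{\|r(0)\|\,e^{-\lambda t}}{\sqrt\lambda}. \tag{3}
$$

The next lemma reduces both finite-width theorems to a volume estimate that does not involve time.

**Lemma 6.** *In the setting of Theorem 1, let the initial law be at most $B^m\nu^m$. Assume it is supported in a closed set $U$ of configurations, and that $\|r(0)\|\le Y$. Let $\Phi$ be a linear map from $\mathcal H$ to a Euclidean space, depending smoothly on the configuration. Let $\lambda,b>0$ and $Q\ge\max(9,N,bY^2/\lambda^2)$ satisfy:*

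*(a) On $U$, $\Phi^\top\Phi\preceq K$ and $\operatorname{tr}K\le\lambda Q$.*

*(b) Along the flow in $U$, $\|\dot\Phi\|_{\rm op}^2\le b\,\mathcal D$.*

*(c) For every unit $h$, $\;B^m\nu^m\big(U\cap\{\|\Phi h\|^2\le9\lambda\}\big)\le e^{-4m}$.*

*If $m\ge Q\log Q$, then with probability at least $1-e^{-m}$, we have $K\succeq\lambda I$ on $\mathcal H$ until the trajectory first leaves $U$.*

**Proof.** Let $s(t)=\min_{\|h\|=1}\|\Phi(t)h\|$, and let $\tau$ be the first time that $s(t)\le\sqrt\lambda$. Call a trajectory *bad* if $\tau<\infty$ and it stays in $U$ on $[0,\tau]$. By (a), it suffices to bound the probability of a bad trajectory.

*Step 1: finitely many times.* Put $J=\lceil\frac12Q\log Q\rceil$ and $t_j=j/(\lambda Q)$ for $0\le j\le J$. On a bad trajectory, let $t_j$ be the last of these times with $t_j\le\tau$. We claim that
$$
\int_{t_j}^\tau\sqrt{\mathcal D}\le\frac{Y}{\sqrt{\lambda Q}} .
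$$
If $j<J$, this follows from Cauchy–Schwarz, because $\tau-t_j\le1/(\lambda Q)$ and $\int\mathcal D\le Y^2/2$. If $j=J$, it follows from (3), because $e^{-\lambda t_J}\le Q^{-1/2}$.

The least singular value is 1-Lipschitz in operator norm. By (b),
$$
s(t_j)\le\sqrt\lambda+\frac{\sqrt b\,Y}{\sqrt{\lambda Q}}\le2\sqrt\lambda .
$$

*Step 2: finitely many directions.* Fix a $Q^{-1/2}$-net of the unit sphere of $\mathcal H$ with at most $(1+2\sqrt Q)^N\le Q^Q$ points. By (a), $\|\Phi\|_{\rm op}\le\sqrt{\lambda Q}$ on $U$. Hence some $h$ in the net has $\|\Phi(t_j)h\|\le3\sqrt\lambda$.

*Step 3: the volume law.* Let $Z_{j,h}$ be the set of initial configurations that stay in $U$ on $[0,t_j]$ and satisfy $\|\Phi(t_j)h\|^2\le9\lambda$. On this set,
$$
\int_0^{t_j}\operatorname{tr}K\le J\le Q\log Q .
$$
Theorem 1 and (c) give
$$
\mathbb P(Z_{j,h})\le B^m\nu^m(Z_{j,h})\le Q^Q\,B^m\nu^m(\Psi_{t_j}Z_{j,h})\le Q^Qe^{-4m}.
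$$
There are at most $(J+1)Q^Q\le Q^{2Q}$ pairs $(j,h)$. A bad trajectory therefore has probability at most $Q^{3Q}e^{-4m}\le e^{-m}$. ∎

## Appendix C. Proofs of the Convergence Theorems

### C.1 Trained Weights

**Proof of Theorem 2.** Write $W=\sum_iw_i$. We apply Lemma 6 with
$$
Y=\|y\|+2\sqrt b,\qquad U=\{W\le Y^2/\lambda\},\qquad
\Phi h=\big(\sqrt{w_i}\,F_h(\theta_i)\big)_{i\le m},\qquad B=\frac{3}{2v}.
$$
On its support, the initial law of one copy has density $\xi^{1-\rho}/v\le B$ with respect to $\nu$. Also $W(0)\le\frac32$, so $\|r(0)\|\le Y$.

Jensen's inequality and (1) give $\Lambda\le\lambda_0$. Moreover $N\lambda_0\le\int\|\phi\|^2\le b$, so $b/\lambda\ge9N$. It follows that $Q\ge\max(9,N)$ and $Y^2/\lambda\ge36$. In particular, the trajectory starts in $U$.

*Condition (a).* The inequality $\Phi^\top\Phi\preceq K$ follows from the formula for $K$. On $U$ we have $\operatorname{tr}K\le bW\le\lambda Q$.

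*Condition (b).* Along the flow,
$$
\frac{d}{dt}\big(\sqrt{w_i}\,\phi(\theta_i)\big)=-\sqrt{w_i}\,\big(\tfrac12F_r\,\phi+\beta\,\nabla F_r\cdot\nabla\phi\big)(\theta_i).
$$
By Cauchy–Schwarz, its squared norm is at most $b\,w_i(F_r^2+\beta|\nabla F_r|^2)(\theta_i)$. Summing over $i$ gives (b).

*Condition (c).* Since $\|\Phi h\|^2=\frac1m\sum_i\xi_iF_h(\theta_i)^2$, the exponential Markov inequality gives
$$
\begin{aligned}
\nu^m\{\|\Phi h\|^2\le9\lambda\}
&\le\Big(e\int\!\!\int_0^\infty e^{-\xi F_h^2/(9\lambda)}\,\xi^{\rho-1}d\xi\,d\theta\Big)^m\\
&=\Big(e\,\Gamma(\rho)\,(9\lambda)^\rho\int|F_h|^{-2\rho}d\theta\Big)^m
\le\Big(\frac{ev}{225}\Big)^m .
\end{aligned}
$$
The last step uses $\Gamma(\rho)\le1/\rho$, condition (1) and the definition of $\lambda$. Multiplying by $B^m$ gives $(e/150)^m\le e^{-4m}$.

By Lemma 6, with probability at least $1-e^{-m}$, estimate (3) holds until the trajectory leaves $U$. Cauchy–Schwarz gives $|\dot W|\le\sqrt{W\mathcal D}$, so up to that time
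$$
\sqrt{W(t)}\le\sqrt{3/2}+\frac{Y}{2\sqrt\lambda}<\frac{Y}{\sqrt\lambda}.
$$
By continuity, the trajectory never leaves $U$, and (3) holds for all time. The speeds of $\theta_i$ and $\log w_i$ are $O(\|r\|)$, which is integrable, so both converge. ∎

### C.2 Multilinear Neurons

**Proof of Theorem 3.** A linear function on $\mathbb S^{d-1}$ is a Laplace eigenfunction with eigenvalue $-(d-1)$. Summing over the factors gives Assumption T.

Let $u$ be uniform on $\mathbb S^{d-1}$, and let $A\ne0$ be a linear map into a Hilbert space. We claim that
$$
\mathbb E\|Au\|^{-2\rho}\le(1-2\rho)^{-1}\big(\mathbb E\|Au\|^2\big)^{-\rho}. \tag{4}
$$
After rotation and scaling, $\|Au\|^2=\sum_ja_ju_j^2$ with $a_j\ge0$ and $\sum_ja_j=1$. Then $\mathbb E\|Au\|^2=1/d$. Convexity of $t\mapsto t^{-\rho}$ gives $\mathbb E\|Au\|^{-2\rho}\le\mathbb E|u_1|^{-2\rho}$.

Let $g$ be a standard Gaussian vector. Its length and direction are independent, so by Jensen's inequality
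$$
\mathbb E|g_1|^{-2\rho}=\mathbb E|g|^{-2\rho}\;\mathbb E|u_1|^{-2\rho}\ge d^{-\rho}\,\mathbb E|u_1|^{-2\rho}.
$$
Finally, $\mathbb P(|g_1|\le t)\le t$ implies $\mathbb E|g_1|^{-2\rho}\le(1-2\rho)^{-1}$. This proves (4).

Now integrate the factors of $F_h$ one at a time. After some factors have been integrated, the $L^2$ norm of $F_h$ over those factors is the Hilbert norm of a linear function of the next factor. Since $F_h\not\equiv0$, this linear function is nonzero for almost every value of the remaining factors. Applying (4) $k$ times gives
$$
\int|F_h|^{-2\rho}\le(1-2\rho)^{-k}\Big(\int F_h^2\Big)^{-\rho}\le(1-2\rho)^{-k}\lambda_0^{-\rho}=\Lambda^{-\rho}. \qquad∎
$$

### C.3 Fixed Weights

We use the following sublevel estimate [24]. If $j\ge1$ and $|g^{(j)}|\ge c$ on an interval, then the subset where $|g|\le s$ has length at most $C_j(s/c)^{1/j}$.

**Lemma 7.** *Under Assumption F, for every $R$ there are $C,\gamma>0$ such that, for all unit $h$ and all $s>0$,*
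$$
\operatorname{Leb}\{\theta:\ |\theta|\le R,\ |\nabla F_h(\theta)|\le s\}\le Cs^\gamma .
$$

**Proof.** Fix a unit $h_*$ and a point $\theta_*$. By the definition of $\mathcal H$, the analytic function $F_{h_*}$ is not constant. Hence $\partial_\omega^{j+1}F_{h_*}(\theta_*)\ne0$ for some unit direction $\omega$ and some $j\ge0$.

By continuity, $|\partial_\omega^{j+1}F_h|\ge c>0$ on a ball around $\theta_*$, for all $h$ near $h_*$. If $j=0$, the set in the lemma misses this ball when $s<c$. If $j\ge1$, apply the sublevel estimate to $\partial_\omega F_h$ on each chord parallel to $\omega$, and integrate over the chords.

Finitely many such neighborhoods cover the compact set of pairs $(h_*,\theta_*)$. This proves the bound for small $s$, and enlarging $C$ covers all $s$. ∎

**Proof of Theorem 4.** Constants $C$ below depend only on $\phi$, $y$ and $R$, and we take $\lambda\le1$. Let $\chi:\mathbb R^D\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $|\theta|\le2R$. We apply Lemma 6 with
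$$
U=\Big\{\frac1m\sum_i|\theta_i|^2\le R^2\Big\},\qquad
\Phi h=\big(m^{-1/2}\chi(\theta_i)\nabla F_h(\theta_i)\big)_{i\le m},
$$
together with $B=C\epsilon^{-D}$, $Y=C$ and $Q=C\lambda^{-2}$.

Condition (a) holds because $\chi\le1$ and the growth assumption gives $\operatorname{tr}K\le C$ on $U$. Condition (b) holds with $b=C$, because $\chi\nabla\phi$ is Lipschitz and $\mathcal D=\frac1m\sum_i|\dot\theta_i|^2$.

For (c), consider a configuration in $U$ with $\|\Phi h\|^2\le9\lambda$. At most $m/4$ copies have $|\theta_i|>2R$, and at most $m/4$ have $\chi|\nabla F_h|(\theta_i)>6\sqrt\lambda$. So at least $m/2$ copies lie in
$$
\{|\theta|\le2R,\ |\nabla F_h(\theta)|\le6\sqrt\lambda\}.
$$
By Lemma 7, this set has Lebesgue measure at most $C\lambda^{\gamma/2}$.

On $U$, the density of $\nu^m$ is at most $C^m\exp(-\sum_i|\theta_i|^2)$. Sum over the at most $2^m$ choices of these copies, and integrate the others against the Gaussian factor. This yields
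$$
B^m\nu^m\big(U\cap\{\|\Phi h\|^2\le9\lambda\}\big)\le\big(C\epsilon^{-D}\lambda^{\gamma/4}\big)^m .
$$
Thus (c) holds for $\lambda=c\,\epsilon^{4D/\gamma}$ with $c$ small. Decreasing $c$ also ensures $Q\log Q\le\lambda^{-3}$. Lemma 6 and (3) complete the proof. ∎

### C.4 Infinite Width

**Proof of Theorem 5.** On bounded time intervals, the support of $\mu_t$ stays in a compact set. Differentiating under the integral gives $\dot r=-Kr$, with the sums defining $K$ replaced by integrals.

*i)* Let $X_t$ be the flow of $-\beta\nabla F_{r(t)}$ on $\mathcal M$. Along a trajectory, the logarithm of its Jacobian has derivative $-\beta\Delta F_r=\rho F_r$, while $\log\xi$ has derivative $-F_r$. The Jacobian is therefore $\xi^{-\rho}$. For unit $h$, changing variables gives
$$
\int_E\big(\xi\,F_h(X_t\theta)^2\big)^{-\rho}d\theta=\int_{X_tE}|F_h|^{-2\rho}d\theta\le\Lambda^{-\rho}.
$$
By Jensen's inequality,
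$$
\langle h,Kh\rangle\ge\frac1v\int_E\xi\,F_h(X_t\theta)^2\,d\theta\ge\Lambda v^{1/\rho}.
$$
The claim follows from (3).

*ii)* By (2), the flow of one copy preserves $\nu$. Hence $\mu_t\le B\nu$ for all $t$, with a fixed $B$. Suppose that some ball $\{|\theta|\le R\}$ has mass at least $\delta>0$ at arbitrarily large times.

Start an *episode* at such a time $t_0$, and continue it while $\int_{t_0}^t\|r\|<1$. Since $|\dot\theta|\le C\|r\|(1+|\theta|)$, Grönwall's inequality shows that the ball of radius $R'=(1+R)e^C$ has mass at least $\delta$ throughout the episode.

By Lemma 7, choose $s>0$ such that
$$
B\,\nu\{|\theta|\le R',\ |\nabla F_h|\le s\}\le\delta/2\qquad\text{for all unit }h.
$$
During every episode we then have $K\succeq\lambda I$ with $\lambda=\delta s^2/2$, and so $\frac{d}{dt}\|r\|\le-\lambda\|r\|$.

An episode that ends lowers $\|r\|$ by at least $\lambda$. Since $\|r\|$ is nonincreasing, only finitely many disjoint episodes can end. Some episode therefore lasts forever, and the loss decays exponentially from its start. ∎
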